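# THE EXACT COST OF TUNING CONSTRAINED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

A constrained smoothing spline has two penalty parameters, one for roughness and one for the distance to a fitted parametric model. We determine how closely any estimator can approach the risk of the best pair of penalties. We assume Gaussian errors, a quasi-uniform design, a regular parametric model, and a regression function that lies in a Sobolev ball and in a fixed neighborhood of the model. The minimax excess risk is $\sigma^2n^{-1}\{(4+o(1))\log F_n+O(1)\}$, where $F_n$ is the length of the longest run of scales, within an explicit range, over which the smoothed version of some parametric curve is nearly constant. Smooth models cost $4\sigma^2n^{-1}\log\log n$. For a penalty of order $\nu$ and Cobb–Douglas curves with exponents above $\nu-1/2$, the cost is $O(n^{-1})$ if and only if no exponent exceeds $\nu-1/4$. At this threshold every constant between zero and four occurs. The estimators that give the upper bound also attain the parametric rate when the model is correct.

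## 1. INTRODUCTION

Rodriguez Póo (1999) introduced a smoothing spline that is shrunk toward a parametric least squares fit. With suitable deterministic penalties, he obtained the optimal nonparametric rate in general and the rate $n^{-1}$ under correct specification. His Theorem 4.2 states that the minimizers of an expected generalized cross validation criterion have risk asymptotically equivalent to that of the best penalties. It gives no remainder, and he noted that it does not cover the parametric case. Related combinations of parametric and nonparametric fits appear in Olkin and Spiegelman (1987) and Fan and Ullah (1999).

We ask how far such an optimality statement can be improved. The *regret* of an estimator is its risk minus the risk of the best constrained spline. For the ordinary spline with Gaussian errors, Kneip (1994) bounded the regret of Mallows' criterion, and Chernousova, Golubev, and Krymova (2013) reduced the bound by exponential weighting. Bellec and Yang (2020) then showed that regret $O(n^{-1})$ is attainable for every ordered family of smoothers.

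Constrained splines are not ordered. For $M$ affine estimators, general results give regret of order $n^{-1}\log M$ (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). Bellec and Yang obtain the same order for a union of $M$ ordered families. On a polynomial grid of penalties these bounds are of order $n^{-1}\log n$, and they do not cover a nonlinear preliminary fit. The lower bounds of Bellec (2018), and those of Peng (2026) for convex aggregation, use specially constructed collections of estimators.

Under the assumptions of Section 2, which include Gaussian errors and a quasi-uniform design, we find the minimax regret for each parametric model, with its leading constant whenever it is of larger order than $n^{-1}$. The answer depends on the model because the constrained spline smooths the parametric fit along with the data. A scale of smoothing contributes to the cost only if it belongs to a run of scales that all give nearly the same smoothed parametric curve. This yields a necessary and sufficient condition for regret $O(n^{-1})$. The condition fails for the cubic spline shrunk toward a line, and for power functions it changes abruptly at the exponent $\nu-1/4$.

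Several ideas in the proofs are borrowed. The lower bound mixes over scales as in adaptive testing, where an iterated logarithm also appears (Spokoiny, 1996). The upper bound modifies $Q$-aggregation (Dai, Rigollet, and Zhang, 2012; Bellec, 2018). Its additional penalty is proportional to a standard deviation, in the spirit of Cavalier and Golubev (2006), and we treat it by a subgradient argument like that of Koltchinskii, Lounici, and Tsybakov (2011). The covering of monotone curves and the slicing argument follow Bellec and Yang (2020).

Section 2 sets out the model. Section 3 gives the lower bound, and Section 4 gives estimators that match it. Section 5 evaluates the cost for particular models, and Section 6 concludes. All proofs are in the Appendixes.

## 2. STATISTICAL MODEL AND ESTIMATION PROCEDURE

We observe
$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\dots,n),$$
and we are given a parametric family $g(x;\theta)$, $\theta\in\Theta$, and an integer $\nu\ge1$. Functions are identified with their vectors of values at the design points. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n^2=n^{-1}\|\cdot\|^2$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The following assumptions are to hold for all large $n$, with fixed constants.

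**A.1.** The $\epsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$.

**A.2.** The design $0\le x_1<\dots<x_n\le1$ is quasi-uniform: $c/n\le x_{i+1}-x_i\le C/n$, and $x_1$ and $1-x_n$ are at most $C/n$.

**A.3.** The set $\Theta\subset R^p$ is compact and convex. The map $\theta\mapsto g(\cdot;\theta)$ is Lipschitz into the Sobolev space $W_2^{(\nu)}[0,1]$. The first and second derivatives of $g$ in $\theta$ are continuous on $[0,1]\times\Theta$, and the Hessian has operator norm at most $c_2$. For some $c_1>0$, $\|g(\theta)-g(\theta')\|_n\ge c_1|\theta-\theta'|$.

**A.4.** The regression function belongs to
$$\mathcal M=\Big\{m\in W_2^{(\nu)}[0,1]:\ \int_0^1(m^{(\nu)})^2\le L^2,\ \ \min_\theta\|m-g(\theta)\|_n\le\delta_0\Big\}.$$
Here $L^2>\max_\theta\int_0^1 g^{(\nu)}(x;\theta)^2dx$, $\delta_0>0$, and $c_2\delta_0\le c_1^2/2$.

The last inequality keeps the pseudo-true parameter identified. It places no restriction on $\delta_0$ when $g$ is linear in $\theta$.

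Let $\hat\theta$ minimize $\|y-g(\theta)\|$ over $\Theta$, and put $\hat g=g(\hat\theta)$. The constrained spline minimizes
$$\|y-f\|_n^2+\lambda_1\int_0^1(f^{(\nu)})^2+\lambda_2\|f-\hat g\|_n^2 .$$
Let $H_\lambda$ be the ordinary spline smoothing matrix. By equation (17) of Rodriguez Póo (1999), the solution is
$$\hat m_{a,\lambda}=H_\lambda\{ay+(1-a)\hat g\},\qquad a=\frac1{1+\lambda_2},\quad\lambda=\frac{\lambda_1}{1+\lambda_2}.\tag{1}$$
By continuity we may allow $a\in[0,1]$ and $\lambda\in[0,\infty]$. The oracle risk and the minimax regret are
$$R_n^*(m)=\inf_{a,\lambda}E\|\hat m_{a,\lambda}-m\|_n^2,\qquad 
\mathcal R_n=\inf_{\tilde m}\sup_{m\in\mathcal M}\big\{E\|\tilde m-m\|_n^2-R_n^*(m)\big\},$$
where $\tilde m$ ranges over all estimators.

To describe $\mathcal R_n$, put
$$J=\Big\lfloor\frac{4\nu}{4\nu+1}\log_2n\Big\rfloor,\qquad k_i=2^{i/(2\nu)},\qquad N=\lceil k_J\rceil\asymp n^{2/(4\nu+1)},$$
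and write $H_{[i]}=H_{2^{-i}}$. The *run length* of the model is
$$F_n=\max\Big\{j-i+1:\ 0\le i\le j\le J,\ \ \min_\theta\|(H_{[j]}-H_{[i]})g(\theta)\|_n^2\le n^{-1}\Big\}.\tag{2}$$
It lies between $1$ and $J+1$ and depends only on $\nu$, the model, and the design.

## 3. ASYMPTOTIC LOWER BOUND

**THEOREM 3.1 (Lower bound).** *Assume A.1–A.4. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$,*
$$\mathcal R_n\ge\frac{\sigma^2}{n}\{(4-\varepsilon)\log F_n-C\}.$$

The bound holds even if $\sigma$ is known. In particular it applies to every data-driven choice of $(\lambda_1,\lambda_2)$.

The least favorable functions contain a weak component spread over about $k$ frequencies, with squared norm near $\sqrt k/n$. Such a component fits in the Sobolev ball when $k$ is somewhat smaller than $N$. An oracle that knows $k$ recovers part of it by taking $a$ small and $\lambda\approx k^{-2\nu}$. If $k$ ranges over a run in (2), the oracle can do this without changing the smoothed parametric curve, whereas the data do not reveal $k$.

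## 4. THE CHOICE OF THE PENALTY PARAMETERS

We match the lower bound by averaging over the penalties. Let $P_k$ be the projection on the $k$ smoothest eigenvectors of the spline, and let $P=P_N$. Put $\Pi_0=0$ and $\Pi_l=P_{\min(16^l,N)}$ for $1\le l\le\lceil\log_{16}N\rceil$. For $\alpha=(a,\lambda,l)$ define
$$f_{a,\lambda,0}=H_\lambda\hat g+aH_\lambda P(y-\hat g),\qquad f_\alpha=f_{a,\lambda,0}+2^{-l}\Pi_l(y-f_{a,\lambda,0}).$$
We call $l$ the *level*. Level zero is (1) with the highest frequencies of the residual removed, and the other levels add a small correction. With $\hat g$ held fixed, the coefficient of $y$ in $f_\alpha$ is
$$A_\alpha=2^{-l}\Pi_l+(I-2^{-l}\Pi_l)\,aH_\lambda P .$$

Fix $\eta\in(0,1/8]$, and set
$$t^2=(4+\eta)\log(2F_n),\qquad \pi(\alpha)=2\operatorname{tr}A_\alpha+2t\|A_\alpha\|_F+t^3l^2,\qquad\hat\sigma^2=\frac{\|(I-P)y\|^2}{n-N}.$$
For a probability measure $\mu$ on the compact index set, let $f_\mu=\int f_\alpha\,d\mu$. Let $\hat\mu$ minimize the convex criterion
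$$Q(\mu)=(1-\eta)\|y-f_\mu\|^2+\int\big\{\eta\|y-f_\alpha\|^2+\hat\sigma^2\pi(\alpha)\big\}\,d\mu .$$
The estimator $\tilde m=f_{\hat\mu}$ is unique by strict convexity in $f_\mu$. It does not use $\sigma$, $L$, or $\delta_0$.

**THEOREM 4.1 (Upper bound).** *Assume A.1–A.4. For each $\eta\in(0,1/8]$ there is a constant $C$ such that, for all large $n$,*
$$\sup_{m\in\mathcal M}\big\{E\|\tilde m-m\|_n^2-R_n^*(m)\big\}\le\frac{\sigma^2}{n}\{(4+13\eta)\log F_n+C\}.$$
*Moreover, $E\|\tilde m-m\|_n^2\le C/n$ whenever $m=g(\cdot;\theta)$ for some $\theta\in\Theta$.*

The two theorems together give the main result.

**THEOREM 4.2 (Exact cost).** *Assume A.1–A.4. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$,*
$$\big|\,n\sigma^{-2}\mathcal R_n-4\log F_n\big|\le\varepsilon\log F_n+C .$$
*In particular, $\mathcal R_n=O(n^{-1})$ if and only if $F_n$ is bounded.*

## 5. APPLICATIONS

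For $\psi\in L^2[0,1]$, extended by zero to the line, let
$$\omega(\psi,h)^2=\sup_{|s|\le h}\int\{\psi(x+s)-\psi(x)\}^2dx .$$
Below, $\sim$ means that the ratio tends to one, and $\asymp$ that it is bounded away from zero and infinity.

**THEOREM 5.1.** *Assume A.1, A.2, and A.4.*

(i) *Suppose A.3 holds and $\omega(g^{(\nu)}(\cdot;\theta),h)=O(h^s)$ for some $\theta\in\Theta$ and some $s>1/4$. This is the case if $g^{(\nu)}(\cdot;\theta)$ has bounded variation. Then*
$$\mathcal R_n\sim4\sigma^2n^{-1}\log\log n .$$

(ii) *Let $g(x;\theta)=\theta_1x^{\theta_2}$ and $\Theta=[1,2]\times[\gamma_0,\gamma_1]$, with $\nu-1/2<\gamma_0\le\gamma_1$. If $\gamma_1\le\nu-1/4$, then $\mathcal R_n=O(n^{-1})$. If $\gamma_1>\nu-1/4$, then $\mathcal R_n\sim4\sigma^2n^{-1}\log\log n$.*

(iii) *Let $g(x;\theta)=\theta\phi(x)$ and $\Theta=[1,2]$. Suppose $\psi=\phi^{(\nu)}$ is positive and continuously differentiable on $(0,1]$, and $x\psi'(x)/\psi(x)\to-\beta$ as $x\to0$, with $0<\beta<1/2$. Then A.3 holds and*
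$$F_n\asymp1+\log_+\{N^{1/4}/\psi(1/N)\}.$$

Part (i) covers the cubic spline shrunk toward a line, which is the specification applied to investment data by Rodriguez Póo (1999). In part (ii) the critical exponent is $3/4$ for linear splines and $7/4$ for cubic splines.

Part (iii) describes the transition. If $\psi(x)=x^{-1/4}\exp[-\{\log(e/x)\}^\rho]$ with $0<\rho<1$, then
$$\mathcal R_n\sim4\rho\,\sigma^2n^{-1}\log\log n .$$
If $\psi(x)=x^{-1/4}/\log(e/x)$, then $\mathcal R_n\sim4\sigma^2n^{-1}\log\log\log n$.

The smaller regret of a rough model does not imply a smaller risk. The oracle has fewer useful choices there, because heavy smoothing distorts the parametric curve.

## 6. CONCLUSION

Under A.1–A.4, the run length (2) determines how closely the best constrained spline can be imitated. The $O(n^{-1})$ regret available for ordinary splines survives the second penalty exactly when the run length is bounded. Our upper bound uses Gaussian errors and an average of slightly modified constrained splines. We do not claim that a single selected pair of penalties attains it.

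## APPENDIX A: AUXILIARY RESULTS

Throughout, $n$ is large and $F=F_n$. The constants $c,C>0$ may change from line to line. They may depend on the quantities in A.1–A.4 and on $\varepsilon$ or $\eta$, but not on $n$ or $m$. In Appendixes A–C we rescale so that $\sigma=1$, which multiplies the threshold in (2) by a constant.

We have $H_\lambda=(I+\lambda K)^{-1}$, where $v^TKv/n$ is the least value of $\int(f^{(\nu)})^2$ among interpolants $f$ of $v$. The ordered eigenvalues $\kappa_j$ of $K$ vanish for $j\le\nu$. Under A.2 (Utreras, 1988),
$$cj^{2\nu}\le\kappa_j\le Cj^{2\nu}\quad(\nu<j\le n),\qquad\int_0^1f^2\le C\Big\{\|f\|_n^2+n^{-2\nu}\int_0^1(f^{(\nu)})^2\Big\}.\tag{3}$$
We use coordinates in an orthonormal eigenbasis of $K$. All matrices are then diagonal, and $H_\lambda$ has entries $h_j=(1+\lambda\kappa_j)^{-1}$.

Divide $[0,\infty]$ into *blocks*: $\Lambda_0=[1,\infty]$, $\Lambda_i=[2^{-i},2^{1-i})$ for $0<i<J$, and $\Lambda_J=[0,2^{1-J})$. For $\lambda\in\Lambda_i$, (3) gives
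$$h_j\le C\min\{1,(k_i/j)^{2\nu}\}\quad(j\le N),\qquad ck_i\le\|H_\lambda P\|_F^2\le\operatorname{tr}H_\lambda P\le Ck_i.\tag{4}$$
Put $V_\lambda=H_\lambda P/\|H_\lambda P\|_F$. For $\lambda\in\Lambda_i$ and $\lambda'\in\Lambda_{i'}$ it follows that
$$\|V_\lambda\|_{op}\le Ck_i^{-1/2},\qquad\langle V_\lambda,V_{\lambda'}\rangle:=\operatorname{tr}V_\lambda V_{\lambda'}\le C2^{-|i-i'|/(4\nu)}.\tag{5}$$

A curve $x(\lambda)$ in $R^n$ is *monotone* if each coordinate is monotone. For $s_0<\dots<s_r$, the increments of each coordinate have a common sign, so
$$\sum_k\|x(s_k)-x(s_{k-1})\|^2\le\|x(s_r)-x(s_0)\|^2.\tag{6}$$
The curve $H_\lambda g(\theta)$ is monotone, and by (2) it moves at least $c$ in every $F$ dyadic steps. Hence
$$j-i\le CF\{1+\|(H_{[j]}-H_{[i]})g(\theta)\|^2\}\qquad(0\le i\le j\le J).\tag{7}$$

**LEMMA 1.** *Let $\zeta$ have independent centered Gaussian coordinates with variances at most $w^2$. There is a random variable $\Gamma(\zeta)$ with $E\Gamma(\zeta)^2\le Cw^2$ such that*
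$$|\zeta^TM\{g(\theta)-g(\theta')\}|\le\Gamma(\zeta)\sqrt n\,|\theta-\theta'|$$
*for all $\theta,\theta'$ and all diagonal $M$ with nonincreasing entries in $[0,1]$. If $m\in\mathcal M$ and $\theta_0$ minimizes $\|m-g(\theta)\|$, then*
$$\sqrt n\,|\hat\theta-\theta_0|+\|\hat g-g(\theta_0)\|\le C\Gamma(\epsilon).$$

**Proof.** By Lévy's inequality, the seminorm $|v|_\zeta=\max_k|\sum_{j\le k}\zeta_jv_j|$ has sub-Gaussian norm at most $Cw\|v\|$. The process $n^{-1/2}|\partial g(\theta)/\partial\theta_r|_\zeta$ therefore has sub-Gaussian values of size $Cw$ and increments of size $Cw|\theta-\theta'|$. By Dudley's inequality, its supremum over $\Theta$ has second moment at most $Cw^2$. Let $\Gamma$ be the sum of these suprema over $r$. Summation by parts gives $|\zeta^TMv|\le|v|_\zeta$, and integration along a segment in $\Theta$ proves the first claim.

The first order condition at $\theta_0$, Taylor's formula, and A.4 give
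$$\|m-g(\theta)\|^2-\|m-g(\theta_0)\|^2\ge(c_1^2-c_2\delta_0)\,n|\theta-\theta_0|^2 .$$
At $\theta=\hat\theta$ the left side is at most $2\epsilon^T\{\hat g-g(\theta_0)\}\le2\Gamma(\epsilon)\sqrt n|\hat\theta-\theta_0|$. The second claim follows. ■

## APPENDIX B: PROOF OF THEOREM 3.1

At $m=g(\theta)$, Lemma 1 with $a=\lambda=0$ gives $nR_n^*(m)\le C$. Thus $n\mathcal R_n\ge-C$, and we may assume that $F$ exceeds a large constant. Let $\varepsilon<1/8$. Let $i_0$, $i_1$, and $\theta_*$ attain (2), and put $g=g(\theta_*)$ and $m_0=H_{[i_1]}g$. If the model contains a polynomial of degree less than $\nu$, then $F=J+1$, and we take $g$ to be that polynomial.

*Step 1: the center of the prior.* We claim that
$$\|m_0-g\|^2\le C\sqrt n,\qquad|(m_0-g)^T\{g(\theta)-g\}|\le C\sqrt n\,|\theta-\theta_*|.\tag{8}$$
In the polynomial case $m_0=g$. Otherwise, compactness of $\Theta$ and the second inequality in (3) give $\sum_{j>\nu}g_j^2\ge cn$. Because $\sum\kappa_jg_j^2\le Cn$, a fixed range $\nu<j\le j_0$ contributes at least $cn/2$ to that sum. On this range the entries of $H_{[i_1]}-H_{[i_1-1]}$ are at least $c2^{-i_1}$. So (2) forces $2^{-i_1}\le Cn^{-1/2}$. Now (8) follows from $1-h_j\le\min(1,\lambda\kappa_j)$, the Cauchy–Schwarz inequality, and the Lipschitz condition in A.3.

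*Step 2: the prior.* Consider indices $i\in[i_0+F/2,\,i_0+3F/4]$. By (3), for a large constant $T$ the band $\mathcal B_i=\{j:k_i/T<j\le Tk_i\}$ carries at least a fraction $1-\varepsilon$ of $\|H_{[i]}\|_F^2$. Choose $M\ge cF$ of these indices with disjoint bands. The smallest and largest of their $k_i$ satisfy $k_-\ge2^{F/(4\nu)}$ and $k_+\le k_-^2$. Put
$$\tau^2=4(1-2\varepsilon)\log M,\qquad a_i=\tau/\|H_{[i]}\|_F\le\varepsilon .$$
Draw $i$ uniformly from the chosen indices. Given $i$, draw independent $u_j\sim N(0,v_j)$, where $v_j=a_ih_j1\{j\in\mathcal B_i\}$ and $h_j$ refers to $H_{[i]}$. Note that $\sum v_j^2\le\tau^2$. Set $m=m_0+u$ and $z=u+\epsilon$, and let $E_i$ denote expectation given $i$.

*Step 3: the oracle.* Use (1) with $a=a_i$ and $\lambda=2^{-i}$. Write $H=H_\lambda$ and $\Delta=\hat g-g$. The identity
$$(1-a)H_\lambda=(I-aH_\lambda)H_{\lambda/(1-a)}\tag{9}$$
gives
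$$\hat m_{a,\lambda}-m=\zeta+(I-aH)(H_{\lambda/(1-a)}g-m_0)+(1-a)H\Delta,\qquad\zeta=aH\epsilon-(I-aH)u.$$
The second term has norm at most $C$, because $2^{-i_1}\le\lambda/(1-a)\le2^{-i_0}$.

Least squares gives $\|\Delta\|^2\le2(z+m_0-g)^T\Delta$. By (8) and Lemma 1, both $\|\Delta\|$ and $\sqrt n|\hat\theta-\theta_*|$ are at most $C\{1+\Gamma(z)\}$. Given $i$, each of $z$ and $\zeta$ has independent centered Gaussian coordinates with variances at most $2$. Hence $E_i\|\Delta\|^2+E_i|\zeta^TH\Delta|\le C$, and
$$E_i\,nR_n^*(m)\le\sum_j(1-ah_j)^2v_j+\tau^2+C\le E_i\|u\|^2-(1-3\varepsilon)\tau^2+C.\tag{10}$$

*Step 4: the Bayes risk.* Let $L_i$ be the likelihood ratio of $z$ given $i$ with respect to $N(0,I)$, and let $p_i=L_i/\sum_kL_k$. The posterior mean of $u$ is $\bar u=\sum_ip_iS_iz$, where $S_i=\operatorname{diag}\{v_j/(1+v_j)\}$. The bands are disjoint and $E_i\|S_iz\|^4\le3\tau^4$, so
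$$E\|\bar u\|^2=\frac1M\sum_iE_i\big[p_i\|S_iz\|^2\big]\le\sqrt3\,\tau^2\Big(\frac1M\sum_iE_ip_i\Big)^{1/2}.$$
Given $i$, $\log L_i$ has mean $\frac12\sum\{v_j-\log(1+v_j)\}\le(1-2\varepsilon)\log M$ and variance at most $\tau^2/2$. By Chebyshev's inequality, $L_i>M^{1-\varepsilon}$ has probability at most $C/\log M$. Changing measure to $N(0,I)$ and using $\sum p_i=1$, we also obtain
$$\frac1M\sum_iE_i\big[p_i1\{L_i\le M^{1-\varepsilon}\}\big]\le M^{-\varepsilon}.$$
Thus $E\|\bar u\|^2\le\varepsilon\tau^2$ for large $F$, and the Bayes risk is at least $E\|u\|^2-\varepsilon\tau^2$.

*Step 5: restriction to $\mathcal M$.* The event $\Omega=\{\|u\|^2\le2a_iTk_i\}$ has probability at least $1-e^{-ck_-}$. On $\Omega$ we have $\|u\|^2\le k_+\le N$ and
$$u^TKu\le C\tau k_i^{2\nu+1/2}\le C\tau2^{-F/4}n .$$
Also $m_0^TKm_0\le g^TKg$. By A.4 and (8), the natural spline interpolating $m$ belongs to $\mathcal M$ on $\Omega$.

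Project any estimator on the ball with center $m_0$ and radius $k_+^{1/2}$. This does not increase its loss on $\Omega$. Its expected loss on the complement is then at most $Ck_+e^{-ck_-/2}\le1$. By (10), Step 4, and $R_n^*\ge0$, the integral over $\Omega$ of $n$ times its regret is at least $(1-4\varepsilon)\tau^2-C$. This number is positive, so it also bounds $n\mathcal R_n$ from below. Renaming $\varepsilon$ completes the proof. ■

## APPENDIX C: PROOF OF THEOREM 4.1

Fix $m\in\mathcal M$, and put $g=g(\theta_0)$ and $\Delta=\hat g-g$. Write $\mathsf R(f)=E\|f-m\|^2$ and $q(M)=\epsilon^TM\epsilon-\operatorname{tr}M$.

We use two probabilistic tools. For nonnegative diagonal $M$, Lemma 1 of Laurent and Massart (2000) states that each of the events
$$q(M)>2\|M\|_F\sqrt x+2\|M\|_{op}\,x,\qquad q(M)<-2\|M\|_F\sqrt x\tag{11}$$
has probability at most $e^{-x}$. Signed matrices are handled by separating positive and negative parts.

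The second tool is chaining. Let a continuous process $X$ on $(S,d)$ have increments with subexponential norm at most $\rho\,d(s,s')$. Suppose that $S$ is covered by $M(Cr/\delta)^C$ balls of radius $\delta$ for all $\delta\le r$. For each such $\delta$ there is a net $S_\delta\subset S$ of at most $M(Cr/\delta)^C$ points such that, with probability at least $1-Ce^{-x}$,
$$\sup_SX\le\max_{S_\delta}X+C\rho\delta\{x+\log(2Mr/\delta)\}.\tag{12}$$
This follows by linking nets of radii $2^{-k}\delta$ and applying a union bound at step $k$ with $x+k$ in place of $x$.

**LEMMA 2.** *For all $a$ and $\lambda$, $\mathsf R(f_{a,\lambda,0})\le\mathsf R(\hat m_{a,\lambda})+C$.*

**Proof.** Put $\bar H=H_\lambda(I-P)$ and $s=\|\bar H\|_F$. By (3), $h_{2N}\ge ch_{N+1}$, so $\|\bar H\|_{op}\le Cs/\sqrt N$. The vectors $(I-P)m$ and $(I-P)\hat g$ have squared norms at most $CnN^{-2\nu}\le C\sqrt N$. Now
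$$\mathsf R(\hat m_{a,\lambda})-\mathsf R(f_{a,\lambda,0})=2aE(H_\lambda\hat g-m)^T\bar H(m-\hat g+\epsilon)+a^2E\|\bar H(m-\hat g+\epsilon)\|^2 .$$
In the first expectation, the term containing $m-\hat g$ is at most $Cs$ in absolute value. The term containing $\epsilon$ equals $E(H_\lambda\Delta)^T\bar H\epsilon$, which obeys the same bound by Lemma 1. The second expectation is at least $s^2/2-Cs^2/\sqrt N\ge s^2/4$. The difference is therefore at least $-Cas+a^2s^2/4\ge-C$. ■

Write
$$f_\alpha=b_\alpha+A_\alpha\epsilon+T_\alpha\Delta,\qquad T_\alpha=(I-2^{-l}\Pi_l)H_\lambda(I-aP),$$
where $b_{a,\lambda,0}=H_\lambda\{g+aP(m-g)\}$ and $b_\alpha=b_{a,\lambda,0}+2^{-l}\Pi_l(m-b_{a,\lambda,0})$. Define
$$d(\alpha,\alpha')^2=\|b_\alpha-b_{\alpha'}\|^2+\|A_\alpha-A_{\alpha'}\|_F^2 .$$

Fix a deterministic index $\alpha_*$ of level $l_*$ and a deterministic nonnegative diagonal matrix $U$. Put $\bar b_\alpha=b_\alpha-b_*$, $\bar A_\alpha=A_\alpha-A_*$, $d_\alpha=d(\alpha,\alpha_*)$, $W=I+tU$, and $w=\|W\|_{op}$. Define
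$$Z_\alpha=\epsilon^TW\bar b_\alpha+q(W\bar A_\alpha),\qquad Y_\alpha=2Z_\alpha-\tfrac\eta2\|\bar b_\alpha+\bar A_\alpha\epsilon\|^2,$$
$$\Psi_\alpha=Y_\alpha-2t\big\{\|A_\alpha\|_F-\|A_*\|_F-\langle U,\bar A_\alpha\rangle\big\}-t^3l^2 .$$

**LEMMA 3.** *We have*
$$\mathsf R(\tilde m)-\mathsf R(f_*)\le\frac{t^2\|U\|_F^2}{1-2\eta}+t^3l_*^2+E\sup_\alpha\Psi_\alpha+Cw .$$

**Proof.** Let $v=\tilde m-f_*$. On the segment from $\hat\mu$ to the point mass at $\alpha_*$, $Q$ is a quadratic with leading coefficient $(1-\eta)\|v\|^2$ and nonnegative initial derivative. Its value at the point mass therefore exceeds $Q(\hat\mu)$ by at least $(1-\eta)\|v\|^2$. Moreover,
$$\int\|y-f_\alpha\|^2d\hat\mu=\|y-\tilde m\|^2+\int\|f_\alpha-f_*\|^2d\hat\mu-\|v\|^2 .$$
These facts give
$$\|\tilde m-m\|^2-\|f_*-m\|^2\le\int\big[2\epsilon^T(f_\alpha-f_*)-\eta\|f_\alpha-f_*\|^2-\hat\sigma^2\{\pi(\alpha)-\pi(\alpha_*)\}\big]d\hat\mu-(1-2\eta)\|v\|^2 .$$
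Completing the square,
$$-(1-2\eta)\|v\|^2\le\frac{t^2\|U\epsilon\|^2}{1-2\eta}+2t\int\epsilon^TU(f_\alpha-f_*)\,d\hat\mu .$$

We may replace $\hat\sigma^2$ by $1$ at an expected cost of at most $C$. Indeed, $\pi\le CN\le Cn^{2/5}$, and $\|(I-P)m\|^2\le C\sqrt N$ implies $E|\hat\sigma^2-1|\le Cn^{-1/2}$.

Each $T_\alpha$ is a signed sum of four diagonal matrices with nonincreasing entries in $[0,1]$. Lemma 1 thus gives $E\sup_\alpha|\epsilon^TWT_\alpha\Delta|\le Cw$. Finally,
$$\|f_\alpha-f_*\|^2\ge\tfrac12\|\bar b_\alpha+\bar A_\alpha\epsilon\|^2-\|\Delta\|^2,\qquad\operatorname{tr}W\bar A_\alpha=\operatorname{tr}\bar A_\alpha+t\langle U,\bar A_\alpha\rangle .$$
Substitute these relations and take expectations. ■

Call a set *thin* if, for all $0<\delta\le r$, its intersection with any ball of radius $r$ is covered by $(Cr/\delta)^C$ balls of radius $\delta$. Monotone curves are thin by (6). Thinness is preserved by closures, by products of a bounded number of sets, and by affine maps with singular values in $[1/2,1]$.

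**LEMMA 4.** *For every $i$ and $l$, the set $\{(b_\alpha,A_\alpha):a\in[0,1],\ \lambda\in\Lambda_i\}$ is thin.*

**Proof.** It suffices to treat $\{H_\lambda(v+aPu):a\in[0,1],\lambda\in\Lambda_i,\lambda<\infty\}$, with constants independent of the vectors $u,v$. On the coordinates $j\le\nu$ this set is a segment, and on $j>N$ it is a monotone curve.

Restrict now to $\nu<j\le N$. The entries of $M_\lambda=(1+\lambda\kappa_{\nu+1})H_\lambda$ are monotone in $\lambda$, and by (3) they vary by a bounded factor over each block. Fix $\lambda'$ in the block. For any center $x$,
$$H_\lambda(v+au)-x=H_\lambda(v-x+au-\lambda Kx)=M_\lambda M_{\lambda'}^{-1}\xi,$$
where $\xi$ lies in $M_{\lambda'}\operatorname{span}\{v-x,u,Kx\}$. This space has dimension at most three, and $\|\xi\|\le Cr$ if the left side has norm at most $r$. Take a $c\delta$-net of such $\xi$. For each net point, $M_\lambda M_{\lambda'}^{-1}\xi$ is a monotone curve inside a ball of radius $Cr$. Covering these curves proves the claim. ■

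Next we count the blocks that meet a ball. Fix an index $\alpha_0$ of level zero, and put
$$e=m-b_{\alpha_0},\qquad s_0=\|A_{\alpha_0}\|_F,\qquad D=\max_{l\ge1}8^{-l}\|\Pi_le\|^2,\qquad G=\max(1,D-8s_0).$$

**LEMMA 5.** *Let $r\ge1$.*

(a) *Suppose $\alpha=(a,\lambda,0)$ has $\lambda\in\Lambda_i$, $a\le1/2$, $\|A_\alpha\|_F\le r$, and $d(\alpha,\alpha_0)\le r$. Then*
$$\|b_\alpha-PH_{\lambda/(1-a)}g-(I-P)H_\lambda g\|\le Cr(r+\sqrt D)\,k_i^{-1/8}.$$

(b) *The indices of level $l$ within distance $r$ of $\alpha_0$ lie in at most $CF(2^lrG)^C$ blocks.*

**Proof.** (a) The vector in question vanishes for $j>N$. By (9) it equals $(I-aH_\lambda)^{-1}aH_\lambda P(m-b_\alpha)$. For $k\le N$ we have $\|P_ke\|^2\le8Dk^{3/4}$. Summing over dyadic ranges of $j$ with (4) gives $\|H_\lambda Pe\|^2\le CDk_i^{3/4}$. The claim follows because $\|b_\alpha-b_{\alpha_0}\|\le r$ and $a\le Crk_i^{-1/2}$.

(b) First let $l=0$, and suppose the ball meets more than a sufficiently large constant number of blocks. By (5), every index in it has a partner in it with $\langle V_\lambda,V_{\lambda'}\rangle\le1/2$. For such a pair,
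$$\|A_\alpha\|_F^2+\|A_{\alpha'}\|_F^2\le2\|A_\alpha-A_{\alpha'}\|_F^2.\tag{13}$$
Thus $\|A_\alpha\|_F\le3r$ throughout the ball. In particular $s_0\le3r$ and $D\le G+24r$.

At most $C\log(2rG)$ blocks have $k_i\le(CrG)^{16}$. In the others, $a\le1/2$ and the error in (a) is at most $1$. Let $i$ and $i'$ be the first and last of these other blocks that meet the ball. If $i'-2\ge i$, coordinatewise monotonicity gives $\|(H_{[i'-2]}-H_{[i]})g\|\le2r+2$. By (7), $i'-i\le CFr^2$. This proves (b) for $l=0$.

For $l\ge1$, let $\alpha_0^l$ be $\alpha_0$ with its level changed to $l$. Then
$$d(\alpha_0^l,\alpha_0)^2\le2^lD+4^l.\tag{14}$$
Changing the common level of two indices from $l$ to zero at most doubles their distance. It is therefore enough to count blocks in the level-zero ball of radius $r'=2r+2(2^lD+4^l)^{1/2}$. Either that ball meets a bounded number of blocks, or $D\le G+24r'$. In the latter case $r'\le C(r+2^l+G)$, and the level-zero bound applies. ■

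**LEMMA 6.** *With probability at least $1-Ce^{-x}$, simultaneously for all $\alpha$,*
$$Y_\alpha+\tfrac\eta4d_\alpha^2\le Cw^2\big[x+t^2+l+\log\{w+G+d(\alpha_*,\alpha_0)\}\big].$$

**Proof.** Consider the centered process
$$X_\alpha=Y_\alpha+\tfrac\eta2d_\alpha^2=\epsilon^T(2W-\eta\bar A_\alpha)\bar b_\alpha+q\big((2W-\tfrac\eta2\bar A_\alpha)\bar A_\alpha\big).$$
Fix $l$ and $r\ge1$, and restrict to $d_\alpha\le r$. Because $\|\bar A_\alpha\|_{op}\le1$, (11) and the Gaussian tail bound give $X_\alpha\le Cw(r\sqrt x+x)$ with probability at least $1-Ce^{-x}$. The increments have subexponential norm at most $Cwr\,d(\alpha,\alpha')$.

Apply (12) with $\delta=1/r$, using Lemmas 4 and 5(b). Take a union bound over all $l$ and all $r=2^k$, $k\ge0$, with $x+k+l$ in place of $x$. With probability at least $1-Ce^{-x}$, for all these $l$ and $r$,
$$\sup_{d_\alpha\le r}X_\alpha\le Cw(r\sqrt{x'}+x'),\qquad x'=x+t^2+l+\log r+\log\{G+d(\alpha_*,\alpha_0)\},$$
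where the supremum is over level $l$. The right side is at most
$$\tfrac\eta{32}r^2+Cw^2\{x'-\log r+\log(2w)\}.$$
For each $\alpha$ choose the least $r=2^k\ge d_\alpha$, so that $r^2\le1+4d_\alpha^2$. ■

**Proof of Theorem 4.1.** Let $\alpha_0$ be any index of level zero. We show that
$$\mathsf R(\tilde m)-\mathsf R(f_{\alpha_0})\le\frac{t^2}{1-2\eta}+Ct^{7/4}\log(2t).\tag{15}$$
With Lemma 2 this proves the first assertion, because $(4+\eta)/(1-2\eta)\le4+12\eta$.

*Step 1: a preliminary bound.* Take $U=0$. Since $2t(\|A_*\|_F-\|A_\alpha\|_F)\le\eta d_\alpha^2/4+Ct^2$, Lemmas 3 and 6 give, for every $\alpha_*$,
$$\mathsf R(\tilde m)-\mathsf R(f_*)\le t^3l_*^2+C\big[t^2+\log\{G+d(\alpha_*,\alpha_0)\}\big].\tag{16}$$

*Step 2: large $G$.* Suppose $G\ge C_0t^3$ for a large constant $C_0$. Then $D\ge G$ and $s_0\le D/8$. Let $l$ attain the maximum defining $D$, take $\alpha_*=\alpha_0^l$, and put $v=f_{\alpha_0}-m$. Then
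$$f_*-m=v+2^{-l}\Pi_l(\epsilon-v),\qquad E\|\Pi_lv\|^2\ge\tfrac128^lD-C,\qquad E\epsilon^T\Pi_lv\le4^l(s_0+C).$$
Expanding the square gives $\mathsf R(f_{\alpha_0})-\mathsf R(f_*)\ge4^l(D/4-C)$. By (14), this exceeds the right side of (16) when $C_0$ is large. Hence $\mathsf R(\tilde m)\le\mathsf R(f_{\alpha_0})$.

From now on $G\le C_0t^3$ and $\alpha_*=\alpha_0$. If $t$ is bounded, (16) proves (15), so let $t$ exceed a large constant.

*Step 3: localization.* Take $U=A_*/s_0$ if $s_0\ge t^{3/4}$, and $U=0$ otherwise. In both cases $\|U\|_F\le1$, $w\le2t^{1/4}$, and
$$\Psi_\alpha\le Y_\alpha-2t\{\|A_\alpha\|_F-\langle U,A_\alpha\rangle\}-t^3l^2+2t^{7/4},\tag{17}$$
with a nonnegative expression in braces. Put $r=t^{3/2}$. On the event of Lemma 6, every $\alpha$ with $l\ge1$ or $d_\alpha>r$ satisfies $\Psi_\alpha\le Ct^{1/2}x-ct^3$. These indices contribute at most $C$ to $E\sup(\Psi_\alpha)_+$.

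Let $i_*$ be the block of $\alpha_*$. Divide the remaining indices into $S_1$, where the block satisfies $i\le t$ or $|i-i_*|\le t$, and the rest, $S_2$. The set $S_1$ meets at most $4t$ blocks, and $Z$ has increments of subexponential norm at most $Cw\,d(\alpha,\alpha')$. Lemma 4 and (12) with $\delta=r$ give
$$E\sup_{S_1}(Z_\alpha)_+\le Cwr\log t\le Ct^{7/4}\log t.\tag{18}$$

*Step 4: the linear term on $S_2$.* Assume that $S_2$ is nonempty. On it, (5) and (13) give
$$\|V_\lambda\|_{op}\le e^{-ct},\qquad\langle U,V_\lambda\rangle\le e^{-ct},\qquad\|A_\alpha\|_F\le2r,\qquad s_0\le2r .$$
Consequently $a\le1/2$ and $D\le Ct^3$. By Lemma 5(a), the vectors $b_\alpha$ lie within $e^{-ct}$ of a product of two monotone curves. Their covering number is thus at most $(Cr/\delta)^C$ for $2e^{-ct}\le\delta\le r$. For smaller $\delta$ it is at most $Ft^C(Cr/\delta)^C$, by Lemmas 4 and 5(b). Dudley's inequality and $\log F\le t^2$ yield
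$$E\sup_{S_2}|\epsilon^TW\bar b_\alpha|+E|q(WA_*)|\le Cwr\le Ct^{7/4}.\tag{19}$$

*Step 5: the quadratic term on $S_2$.* Let $\Xi$ be the supremum of $q(WV_\lambda)$ over all blocks $i>t$ that meet the level-zero ball $d_\alpha\le r$. There are at most $Ft^C$ such blocks. In each, the $V_\lambda$ form a thin subset of the unit ball, by Lemma 4 with $a=1/\|H_\lambda P\|_F$. By (5), $\|WV_\lambda\|_F\le1+e^{-ct}$ and $\|WV_\lambda\|_{op}\le e^{-ct}$.

Apply (12) with $\delta=t^{-3}$, and (11) on the net. With probability at least $1-Ce^{-x}$,
$$\Xi\le2(1+e^{-ct})\sqrt{x'}+t^{-5/2}x',\qquad x'=x+\log F+C\log t .$$
Because $\log F\le t^2/(4+\eta)$, this bound is at most $t-1$ for $x\le ct^2$. Its slope in $x$ is bounded, so
$$E(\Xi-t+1)_+\le Ce^{-ct^2}.\tag{20}$$
On $S_2$ we have
$$q(WA_\alpha)-t\{\|A_\alpha\|_F-\langle U,A_\alpha\rangle\}\le2r(\Xi-t+1)_+ .$$
Since $Y_\alpha\le2Z_\alpha$, (17)–(20) give $E\sup\Psi_\alpha\le Ct^{7/4}\log t$. Lemma 3 now proves (15).

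*Step 6: correct specification.* Let $m=g$, and take $\alpha_*=\alpha_0=(0,0,0)$ and $U=0$. Then $f_*=\hat g$, $\mathsf R(f_*)\le C$, $A_*=0$, and $G=1$. For bounded $t$, use (16). For large $t$, Step 3 leaves only $l=0$ and $d_\alpha\le r$. There $\bar b_\alpha=-(I-H_\lambda)g$, and
$$\Psi_\alpha\le\big\{2\epsilon^T\bar b_\alpha-\eta\epsilon^TA_\alpha\bar b_\alpha-\tfrac\eta2\|\bar b_\alpha\|^2\big\}+2r\{q(V_\lambda)-t\}_+ .$$

We have $A_\alpha\bar b_\alpha=a\{P\bar b_\alpha-P(I-H_\lambda)\bar b_\alpha\}$. The curves $\bar b_\alpha$, $P\bar b_\alpha$, and $P(I-H_\lambda)\bar b_\alpha$ are monotone, with norms at most $\|\bar b_\alpha\|$. On any thin set, Dudley's inequality and Gaussian concentration on dyadic shells give $E\sup_v(|\epsilon^Tv|-c\|v\|^2)_+\le C$. The first term therefore has bounded expected supremum.

For the second term, the blocks $i>t$ are covered by (20). Over the blocks $i\le t$, (11) and (12) with $\delta=1$ give $\sup q(V_\lambda)\le C(x+\log t)$ with probability at least $1-Ce^{-x}$. They contribute at most $Cre^{-ct}$. Lemma 3 gives $\mathsf R(\tilde m)\le C$. ■

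## APPENDIX D: PROOF OF THEOREM 5.1

Let $\phi\in W_2^{(\nu)}[0,1]$, $\psi=\phi^{(\nu)}$, and $B_i=\|(I-H_{[i]})\phi\|$. For $i\le j$,
$$B_i-B_j\le\|(H_{[j]}-H_{[i]})\phi\|\le B_i.\tag{21}$$
Take $i\le J$ larger than a fixed constant, and put $h=1/k_i\le1/4$ and $\lambda=h^{2\nu}$. Let $f$ be the smoothing spline fitted to the values of $\phi$, and let $e=\phi-f$. Thus $B_i=\sqrt n\|e\|_n$. The first order condition is
$$\frac1n\sum_ke(x_k)\varphi(x_k)=\lambda\int_0^1f^{(\nu)}\varphi^{(\nu)}\qquad\text{for all }\varphi\in W_2^{(\nu)}[0,1].\tag{22}$$

*An upper bound on the bias.* Let $\chi$ be the convolution of $\psi1_{[2h,1-2h]}$ with a fixed smooth probability kernel rescaled to have support $[-h,h]$. Because $\psi$ vanishes outside $[0,1]$, the removed part has $L^2$ norm at most $2\omega(\psi,2h)$. The $\nu$th derivative of the kernel integrates to zero. Hence
$$\|\psi-\chi\|_{L^2}+h^\nu\|\chi^{(\nu)}\|_{L^2}\le C\omega(\psi,2h).$$
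Put $\mathcal N^2=\|e\|_n^2+\lambda\int(e^{(\nu)})^2$. By (3), $\|e\|_{L^2}\le C\mathcal N$. Taking $\varphi=e$ in (22) and integrating by parts,
$$\mathcal N^2=\lambda\int(\psi-\chi)e^{(\nu)}+(-1)^\nu\lambda\int\chi^{(\nu)}e\le Ch^\nu\omega(\psi,2h)\,\mathcal N .$$
Therefore
$$B_i\le C\sqrt n\,h^\nu\omega(\psi,2h).\tag{23}$$

*Proof of* (i). By (23), $B_i\le1$ once $k_i\ge Cn^{1/(2\nu+2s)}$. Since $s>1/4$, this holds for at least $c\log n$ indices $i\le J$. By (21), $F_n\asymp\log n$, and Theorem 4.2 applies. Bounded variation gives $s=1/2$.

*Proof of* (iii). The function $\psi$ is square integrable and $\phi\ne0$, so A.3 follows from (3). The condition on $x\psi'/\psi$ gives
$$\omega(\psi,h)^2\le C\Big\{\int_0^{2h}\psi^2+h^2\int_h^1(\psi')^2+h\Big\}\le Ch\psi(h)^2.\tag{24}$$

For a matching lower bound on the bias, expand $\varphi$ in (22) by Taylor's formula at $1$. This gives
$$f^{(\nu)}(x)=\frac{(-1)^\nu}{n\lambda(\nu-1)!}\sum_{x_k<x}e(x_k)(x-x_k)^{\nu-1}.$$
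By A.2 and the Cauchy–Schwarz inequality, $|f^{(\nu)}|\le Ch^{-\nu-1/2}\|e\|_n$ on $[0,h]$. If $p$ is the Taylor polynomial of $f$ at zero of degree $\nu-1$, it follows that
$$\frac1n\sum_{x_k\le h}\{\phi(x_k)-p(x_k)\}^2\le C\|e\|_n^2 .$$
The interval $[h/2,h]$ contains at least $cnh$ disjoint sets of $\nu+1$ design points with mutual distances at least $ch$. On each set, the $\nu$th divided difference of $\phi-p$ equals $\psi(\xi)/\nu!\ge c\psi(h)$ for some $\xi\in[h/2,h]$. One point of each set therefore has $|\phi-p|\ge ch^\nu\psi(h)$. With (23) and (24), we obtain
$$B_i\asymp\sqrt n\,k_i^{-\nu-1/2}\psi(1/k_i).$$

Consequently $c2^{-C(j-i)}\le B_j/B_i\le C2^{-c(j-i)}$ for $i\le j\le J$. By (21), a run in (2) that starts at $i$ and is longer than a fixed constant has $B_i\le2$. Conversely, $B_i\le1$ gives a run from $i$ to $J$. The initial indices that we excluded change $F_n$ by at most a constant. Hence $F_n\asymp1+\log_+(1/B_J)$. Because $B_J\asymp N^{-1/4}\psi(1/N)$, part (iii) follows.

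*Proof of* (ii). The smoothness conditions in A.3 hold because $\gamma_0>\nu-1/2$. Taking logarithms shows that the values of $g$ at any $x\in[1/4,1/3]$ and $x'\in[2/3,1]$ determine $\theta$ in a uniformly Lipschitz way. Averaging over such pairs of design points gives the identification condition.

For $\theta_2<\nu$, the function $g^{(\nu)}(\cdot;\theta)$ is a positive multiple of $x^{-\beta}$ with $\beta=\nu-\theta_2$. If $\gamma_1\le\nu-1/4$, then $\beta$ ranges over a compact subset of $[1/4,1/2)$, on which all constants in the proof of (iii) are uniform. Thus $B_J\ge cN^{\beta-1/4}\ge c$ for every $\theta$, and $F_n$ is bounded. Theorem 4.2 gives $\mathcal R_n=O(n^{-1})$.

If $\nu-1/4<\gamma_1<\nu$, then (24) gives the hypothesis of (i) with $s=\gamma_1-\nu+1/2>1/4$. If $\gamma_1\ge\nu$, the $\nu$th derivative of $x^{\gamma_1}$ has bounded variation, and (i) applies again. ■
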